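# The Worst-Case Complexity of Coordinatewise Convex Regression: Quasi-Polynomial Alone, EXP-Complete with Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Restrictions that act on one predictor at a time, such as monotonicity and diminishing returns, are common in multivariate regression. Existing methods impose convexity in each coordinate through a tensor product basis or grid whose size is exponential in the number $d$ of predictors. This article determines how much of that cost is needed to compute the least squares estimator from $n$ rational observations. It is shown that: (i) if each predictor has at most $L$ levels, counting the ends of its range, the coordinatewise convex estimator solves a quadratic program with at most $\min(L^d,n^{\log_2L})$ variables, so in any dimension it takes quasi-polynomial time, and polynomial time for bounded $L$; (ii) in the worst case, deterministic algorithms need time $n^{\Omega(d)}$ for each sufficiently large fixed $d$, and $n^{\Omega(\log n)}$ for unrestricted $d$, even to distinguish $R^2=1$ from $R^2\le n^{-1/2}$; and (iii) if the function must be both nondecreasing and concave in each coordinate, and $d$ is unrestricted, deciding whether the data can be fitted exactly is EXP-complete, even for $L\le13$. These lower bounds use no unproved hypothesis.

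**Key Words:** Computational Complexity, Quadratic Programming, Separate Convexity, Shape Restricted Regression.

## 1 Introduction

Knowledge about a regression function often describes what happens when one predictor changes and the others stay fixed. The law of diminishing returns, for example, says that output is increasing and concave in each input. It does not say that output is a concave function of the vector of inputs. The natural estimator under such a restriction is least squares over all functions that satisfy it, and a basic question is whether this estimator can be computed.

With a single predictor, monotonicity and concavity are expressed by about $n$ linear inequalities among the fitted values (Hildreth 1954). With several predictors, monotonicity needs at most $n^2$ pairwise comparisons (Brunk 1955). Joint convexity, with or without monotonicity, needs about $n^2$ inequalities once subgradients are added as variables (Kuosmanen 2008; Seijo and Sen 2011). These estimators take polynomial time in any dimension, and current work concerns reducing the polynomial (Senapati and Blanchet 2026).

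Less is known about convexity in each coordinate, which is also called separate or axial convexity. Wang and Ghosh (2011) imposed it through linear restrictions on the $(N+1)^d$ coefficients of a Bernstein polynomial of order $N$, with ease of computation as a main aim. Ki and Guntuboyina (2025) studied the smaller class of totally concave functions. Aumann and Hart (1986) and Tartar (1993) observed that separate convexity can constrain values at points that share no coordinate. The closest algorithmic work is that of Matoušek and Plecháč (1998). They computed the separately convex hull of $n$ points on the product grid that the points generate, which has up to $n^d$ elements. We know of no earlier exact method that avoids exponential dependence on $d$, and of no superpolynomial lower bound. The hardness results of Ahmadi and Hall (2020) concern a different task, checking the shape of a given polynomial.

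In this article, we show that at most $n^{\log_2L}$ points of the grid are needed when each predictor has at most $L$ levels. For three-level designs this is fewer than $n^{1.59}$ points, whatever the dimension. For arbitrary designs it gives a quasi-polynomial algorithm, and we prove that its exponent has the optimal order for deterministic algorithms in the worst case. In particular, no deterministic polynomial time algorithm computes the estimator, whether or not P equals NP. We then show that monotonicity and curvature, each tractable for bounded $L$, together make exact fitting complete for exponential time when $d$ is unrestricted.

The lower bounds follow a classical plan: simulate an alternating computation and apply the time hierarchy theorem (Chandra, Kozen and Stockmeyer 1981; Adachi, Iwata and Kasai 1984). Representing "or" by a minimum and "and" by an average is familiar from Papadimitriou and Tsitsiklis (1987). The new step is to force such a computation with few observations, although the shape restriction acts on every line of the grid.

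Section 2 describes the model and the reduced quadratic program, whose properties are given in Section 3. Section 4 contains the lower bounds, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Modelling Coordinatewise Shape Restrictions

Let $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i=1,\dots,n$, be observations with rational entries written in binary. Design points may be repeated. Each predictor carries at most one monotonicity restriction and at most one curvature restriction, which must hold for all fixed values of the other predictors. Let $\mathcal F$ be the class of continuous functions on $[0,1]^d$ satisfying the restrictions. The estimator is

$$\hat m\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\{f(X_i)-Y_i\}^2 .\tag{2.1}$$

Its fitted values are the projection of $Y$ on the cone $\mathcal K=\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$. Write RSS for the minimum in (2.1), and $R^2=1-\mathrm{RSS}/\sum_i(Y_i-\bar Y)^2$.

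Let $G_j$ consist of $0$, $1$ and the observed values of the $j$th predictor. Put $G=\prod_jG_j$ and $L=\max_j|G_j|$. A *line* of a product grid is obtained by fixing all coordinates but one. A function on the grid is *grid convex* if its successive slopes are nondecreasing along every line. With $h_{j,t}$ the piecewise linear hat function at $t\in G_j$, define

$$Ig(x)=\sum_{u\in G}g(u)\prod_{j=1}^dh_{j,u_j}(x_j).\tag{2.2}$$

As a function of $x_j$, this is a nonnegative combination of the linear interpolants of $g$ along lines. Hence a function on $G$ extends to a member of $\mathcal F$ if and only if it satisfies the restrictions along every line. The same holds for any finer product grid. In particular, $\mathcal K$ is polyhedral and the minimum in (2.1) is attained.

### 2.1 Constraints in the One- and Two-Dimensional Cases

For $d=1$ it is enough to compare consecutive slopes at the design points. For $d=2$, unobserved points matter. Consider Tartar's configuration with its center added,

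$$X_1=(0,\tfrac13),\quad X_2=(\tfrac23,0),\quad X_3=(1,\tfrac23),\quad X_4=(\tfrac13,1),\quad X_5=(\tfrac12,\tfrac12).$$

No two of these points share a coordinate. Each corner of $[\frac13,\frac23]^2$ is, however, the midpoint of an axis-parallel segment joining the next corner to one of $X_1,\dots,X_4$. Summing the four resulting inequalities, and then averaging over the square, gives $f(X_5)\le\frac14\sum_{i\le4}f(X_i)$ for every coordinatewise convex $f$.

### 2.2 Constraints in the General Case

The unobserved points that matter can be found from the Bernstein basis of order one,

$$b(x)=\bigotimes_{j=1}^d(1-x_j,\,x_j)\in\mathbb R^{2^d}.$$

The linear functions of $b(x)$ are the *multiaffine* polynomials, those of degree at most one in each variable. Let $\psi(x)$ be the squared distance from $b(x)$ to the span of $b(X_1),\dots,b(X_n)$. It is a sum of squares of multiaffine polynomials. We call $\{x\in G:\psi(x)=0\}$ the *closure* of the design.

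The vectors $b(x)$ need not be formed. Their inner products are $\kappa(x,x')=\prod_j\{(1-x_j)(1-x_j')+x_jx_j'\}$. If $K$ is the Gram matrix of a maximal independent subset of the $b(X_i)$, then

$$\psi(x)=\kappa(x,x)-\sum_{i,l}(K^{-1})_{il}\,\kappa(x,X_i)\kappa(x,X_l),\tag{2.3}$$

where the sum runs over that subset.

For a general class $\mathcal F$, split the predictors into $d_+$ that are only convex, $d_-$ that are only concave, and the remaining $d_0$. Let $S_\pm$ and $\psi_\pm$ be the closure and the function (2.3) for the design projected on each of the first two groups. Let $G_0$ be the full grid of the third group, and put

$$S=S_+\times S_-\times G_0 .$$

Empty groups are omitted. The set $S$ contains the design.

### 2.3 Computation of the Estimator

Let $A$ be the matrix of the required slope restrictions along those lines of $G$ that lie entirely in $S$. We solve

$$\text{minimize }\sum_{i=1}^n\{g(X_i)-Y_i\}^2\ \text{ over } g\in\mathbb R^S,\quad\text{subject to } Ag\ge0,\tag{2.4}$$

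and, for a sufficiently large $M$, set

$$\hat m=I(\hat g1_S+M\psi_+-M\psi_-).\tag{2.5}$$

Here $\hat g1_S$ is the solution of (2.4) extended by zero.

## 3 Computational Properties

The method rests on two properties. The first says that the closure is small. Its proof slices along one coordinate, as is done for generalized weights of product codes (Wei and Yang 1993). The second says that the rest of the grid imposes no further restriction.

**Property 3.1.** *Let $E\subset\mathbb R^d$ take at most $L\ge2$ values in each coordinate. If $\{b(x):x\in E\}$ has rank $r$, then $|E|\le r^{\log_2L}$.*

**Property 3.2.** *Let $S$ be the zero set, in a finite product grid, of a sum $\psi$ of squares of multiaffine polynomials. If $g:S\to\mathbb R$ is convex along every line contained in $S$, then $g1_S+M\psi$ is grid convex for all large $M$. If the grid consists of consecutive integers and the polynomials have integer coefficients, every $M\ge\max|g|$ suffices.*

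**Theorem 3.1.** *Put $Q=L^{\min(d_+,\log_2n)+\min(d_-,\log_2n)+d_0}$.*

*(a) Problem (2.4) has at most $Q$ variables and $2dQ$ restrictions, and (2.5) is a least squares estimator over $\mathcal F$. It can be computed exactly, and evaluated at any rational point, in time polynomial in $Q$ and the input length.*

*(b) If $d_-=0$ and the predictors of the third group are only required to be nondecreasing, an estimator can be computed and evaluated within the same time bound with $Q$ replaced by $nL^{\min(d_+,\log_2n)}$.*

When every predictor is only convex, $Q=\min(L^d,n^{\log_2L})$. Since $L\le n+2$, the running time is then $\ell^{O(\log\ell)}$ for inputs of length $\ell$, and it is polynomial for bounded $L$.

## 4 Lower Bounds

Running times refer to deterministic multitape Turing machines. A polynomially equivalent model changes only the constants. We work on boxes of consecutive integers, which are rescaled to the unit cube at the end.

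A *counter program* with $k\ge2$ counters in base $q\ge2$ has $s$ instructions and a set of labels occurring in them, some of which are *terminal*. A *configuration* is a pair $(P,r)$ of a label and a vector $r\in\mathcal R=\{0,\dots,q-1\}^k$. An instruction specifies a nonterminal label $P$, a nonempty product set $E\subset\mathcal R$, a counter $j$, labels $P',P''$ and integers $\delta',\delta''$. It *applies* to $(P,r)$ when $r\in E$. Its two *successors* are then $(P',r+\delta'e_j)$ and $(P'',r+\delta''e_j)$, and both must be configurations. Several instructions may apply to one configuration.

The following lemma turns a program, which has at least $q^k$ configurations, into a short list of boxes.

**Lemma 4.1.** *From a counter program one can construct, in time polynomial in $k,q,s$:*

- *an integer box $\Gamma\subset\{-3q,\dots,3q\}^{O(k+s)}$ and an explicit map $\xi$ from configurations to $\Gamma$;*
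- *a sub-box $B_P$ for each terminal label, and $O(skq)$ further "null" sub-boxes, all with at most $8^k$ corners and one with exactly $8^k$;*
- *weights $\alpha',\alpha''\in[2^{-14},2^{-8}]$ for each instruction.*

*Consider, for every instruction and every configuration to which it applies, the inequality*

$$v(P,r)\le\alpha'v(P',r+\delta'e_j)+\alpha''v(P'',r+\delta''e_j).\tag{4.1}$$

*The following hold for all real values $\beta_P$ attached to the terminal labels.*

*(a) If $F$ is grid convex on $\Gamma$, with $F\le0$ on the null boxes and $F\le\beta_P$ on each $B_P$, then $v=F\circ\xi$ satisfies (4.1), and $v(P,\cdot)\le\beta_P$ for terminal $P$.*

*(b) If $v$ satisfies (4.1) and $v(P,\cdot)=\beta_P$ for terminal $P$, there is a grid convex $F$ with $F\circ\xi=v$, $F=0$ on the null boxes and $F=\beta_P$ on each $B_P$. Moreover $\max|F|\le(kqs)^{C}\max|v|$ for an absolute constant $C$.*

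**Theorem 4.1.** *Let $\mathcal F$ be the class of coordinatewise convex functions. Consider the problem of distinguishing $R^2=1$ from $R^2\le n^{-1/2}$, for responses in $\{0,1\}$ and design coordinates of $O(\log n)$ bits. There is a constant $c>0$ such that:*

*(a) For every sufficiently large fixed $d$, no algorithm solves the problem in time $O(n^{cd})$.*

*(b) If $d$ is part of the input, no algorithm solves it in time $O(n^{c\log n})$, even when $d=O(\log n)$. Deciding whether $\mathrm{RSS}=0$ is complete for $\mathrm{DTIME}(\ell^{O(\log\ell)})$ under polynomial time reductions.*

*(c) Assume the exponential time hypothesis, that for some $\gamma>0$ satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{\gamma N})$ (Impagliazzo and Paturi 2001). Then, for unrestricted $d$, time $O(n^{c\log n})$ is insufficient even if the perfect fit is promised to be attained by a function bounded by $n$.*

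The theorem applies to any procedure that returns fitted values in $\mathcal K$ and achieves $R^2>n^{-1/2}$ whenever a perfect fit exists. The next result shows that small restriction matrices can fail to exist, however much time is spent looking for them.

**Theorem 4.2.** *For coordinatewise convex functions and unrestricted $d$, there are $c>0$ and designs of arbitrarily large size $n$ for which every description of $\mathcal K$ by homogeneous linear equations and inequalities, with any number of auxiliary variables, has at least $n^{c\log n}$ inequalities.*

Under convexity alone, a box must be specified through all its corners. Under monotonicity, one observation bounds the function on a whole orthant. The next lemma uses this to remove the factor $8^k$.

**Lemma 4.2.** *Let $\Gamma\subset\{-6,\dots,6\}^p$ be an integer box with sub-boxes $B_1,\dots,B_K$, where $p,K\ge2$. Let $\beta_i\in\{0,-1\}$, let $\xi_0\in\Gamma$, let $\eta\in[0,1]$ be rational and let $H\ge1$ be an integer. In polynomial time one can construct a data set with $L\le13$ such that:*

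*(a) If some grid convex $F$ has $|F|\le H$, $F\le\beta_i$ on each $B_i$ and $F(\xi_0)=\eta$, then the data are fitted exactly by a function that is nondecreasing and convex in each coordinate.*

*(b) If a function of that shape fits every observation within $\Delta$, then some grid convex $F$ has $F\le\beta_i$ on each $B_i$ and $F(\xi_0)\ge\eta-2\Delta$.*

**Theorem 4.3.** *Let $\mathcal F$ be the class of functions that are nondecreasing and concave in each coordinate, with $d$ part of the input. The following hold even for $L\le13$.*

*(a) Deciding whether $\mathrm{RSS}=0$ is EXP-complete. Hence, for some $c>0$, it cannot be done in time $O(2^{\ell^c})$ on inputs of length $\ell$.*

*(b) Distinguishing $\mathrm{RSS}=0$ from $\mathrm{RSS}\ge1$, for arbitrary rational responses, is PSPACE-hard.*

By Theorem 3.1(b), the problem is polynomial for bounded $L$ if some predictors are only nondecreasing and the rest only concave. The hardness therefore comes from placing both restrictions on the same predictors.

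## 5 Discussion

In a tensor product sieve, coordinatewise convexity is easier to impose than joint convexity, and adding monotonicity only appends rows to the restriction matrix. For the full least squares problem the order is different. Joint convexity is polynomial, coordinatewise convexity is quasi-polynomial, and its combination with monotonicity is complete for exponential time.

The results concern computation and say nothing about risk. The lower bounds use specially constructed designs, and Theorem 4.3 uses high numerical precision. The function (2.5) can be very large away from $S$, where it only certifies the shape. Also, if the design has a density and $n\le2^d$, a multiaffine polynomial interpolates the data almost surely. In high dimensions Theorem 3.1 is thus of interest for structured designs, such as subsets of a factorial design.

It remains open whether time $n^{\Omega(d)}$ is needed for typical random designs, and how hard the monotone concave fit is to approximate within a constant error in $R^2$.

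# Appendix

## A Proofs

### A.1 Proof of Property 3.1

Put $\gamma=\log_2L\ge1$ and use induction on $d$, the case $d=0$ being trivial. Split $E$ by its last coordinate into $L$ slices, some possibly empty. Let $r_1\ge\dots\ge r_L$ be their ranks in dimension $d-1$. The vectors $(1-t,t)$ and $(1-t',t')$ are independent for $t\ne t'$, so $r\ge r_1+r_2$.

The function $a\mapsto(a+r_2)^\gamma-a^\gamma$ is nondecreasing and equals $(L-1)r_2^\gamma$ at $a=r_2$. Hence

$$|E|\le r_1^\gamma+(L-1)r_2^\gamma\le(r_1+r_2)^\gamma\le r^\gamma.\qquad\square$$

### A.2 Proof of Property 3.2

Each polynomial is affine along a line, so a line that meets $S$ twice is contained in $S$. This leaves three cases.

- On a line contained in $S$, the function equals $g$.
- On a line disjoint from $S$, it equals the convex function $M\psi$.
- Any other line meets $S$ at one point $t_0$, and on it $\psi=a(t-t_0)^2$ with $a>0$. The second divided differences of $M\psi$ then outweigh those of $g1_S$ for large $M$.

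In the integer case, $a\ge1$ in the last case. The second differences of $M\psi$ are then at least $2M$, and those of $g1_S$ are at least $-2\max|g|$. $\square$

### A.3 Proof of Theorem 3.1

(a) A closure has rank at most $n$, so Property 3.1 gives $|S|\le Q$. There are at most two restrictions per point and direction.

The restriction to $S$ of any $f\in\mathcal F$ is feasible in (2.4). Conversely, let $g$ be feasible and put $F=g1_S+M\psi_+-M\psi_-$. Along a direction of the first group, $\psi_-$ is constant and Property 3.2 gives convexity for large $M$. The second group is symmetric. Along a direction of the third group, both $\psi_\pm$ are constant, and the line is either contained in $S$ or disjoint from it. Thus $IF\in\mathcal F$, and $IF=g$ at the design points. So (2.4) and (2.1) have the same fitted values.

To list $S_+$, let $S^{(j)}$ be the closure of the design projected on the first $j$ predictors of the group. A point is in the closure exactly when every multiaffine polynomial that vanishes on the design vanishes there. Hence $S^{(j+1)}\subset S^{(j)}\times G_{j+1}$. Each $S^{(j)}$ has at most $Q$ points, and each candidate is tested by (2.3) in polynomial time. The same applies to $S_-$.

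A rational convex quadratic program can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980). A valid $M$ is found by examining the at most $d|S|$ lines that meet $S$. Finally, $I(\hat g1_S)$ has $|S|$ terms. By (2.3), each $\psi_\pm$ is a sum of at most $n^2+1$ products of univariate functions, on which $I$ acts factor by factor.

(b) Write $X_i=(x_i,u_i)$, where $u_i$ collects the monotone predictors. Use variables $g_1,\dots,g_n\in\mathbb R^{S_+}$, each convex along the lines contained in $S_+$. Put $\theta_i=g_i(x_i)$, and require $g_i(x_l)\le\theta_l$ whenever $u_i\le u_l$ coordinatewise.

Every $f\in\mathcal F$ gives the feasible point $g_i=f(\cdot,u_i)$. Conversely, extend $g_i$ to a coordinatewise convex $f_i$ as in (a). The function

$$\max_i\Big\{f_i(x)-M'\sum_j(u_{ij}-u_j)_+\Big\}$$

belongs to $\mathcal F$. It equals $\theta_l$ at every $X_l$ once $M'$ is large, and a valid $M'$ is found from the $n^2$ pairs of observations. $\square$

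### A.4 Proof of Lemma 4.1

Let $\Omega=\{-3q,\dots,3q\}^{3k}$, and regard $x\in\Omega$ as $k$ triples $x^1,\dots,x^k$. For $r\in\mathbb Z^k$, let $\iota(r)$ have $j$th triple $(r_j,r_j,r_j)$. We first express (4.1) through a family of grid convex functions on $\Omega$, and then merge the family into one function.

**Step 1: a network of functions.** We build a directed graph in which each edge carries a *test set* in $\Omega$. A family of grid convex functions $f_c$ on $\Omega$, one for each node, is *admissible* if

$$f_c\le\tfrac14f_{c'}\quad\text{on the test set of every edge }(c,c').\tag{A.1}$$

Every label is a node. A terminal label $P$ is a *sink* with value $\beta_P$, and there is one more sink $O$ with value $0$.

For each instruction, add a node $c_0$ and an edge $(P,c_0)$ with test set $\iota(E)$. Let $h$ be the unit vector of the last coordinate of the $j$th triple. Pass from $u_0=h$ to $u_\lambda=\iota(\delta'e_j)$ by correcting, one at a time, the coordinates in which they differ. Then $1\le\lambda\le3$. Add new nodes $c_1,\dots,c_\lambda$, put $c_{\lambda+1}=P'$, and add the edges

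- $(c_i,c_{i+1})$ with test set $\iota(E)+u_i$, for $0\le i\le\lambda$;
- $(c_i,O)$ with test set $\iota(E)+2u_{i-1}-u_i$, for $1\le i\le\lambda$.

Set $\alpha'=2^{-5}8^{-\lambda}$. Build a second branch from $c_0$ to $P''$ in the same way, starting at $u_0=-h$ and using new nodes. This defines $\alpha''$. All test sets lie in $\Omega$. The graph has $N=O(s)$ nodes, $O(s)$ edges, no loops, and at most one edge between any two nodes.

Suppose the family is admissible and each sink function is at most the value of its sink. For $r\in E$ and $x=\iota(r)$, convexity along $u_i-u_{i-1}$ and (A.1) give

$$f_{c_i}(x+u_{i-1})\le\tfrac12f_{c_i}(x+u_i)+\tfrac12f_{c_i}(x+2u_{i-1}-u_i)\le\tfrac18f_{c_{i+1}}(x+u_i)$$

for $1\le i\le\lambda$. Also $f_P(x)\le\frac18\{f_{c_0}(x+h)+f_{c_0}(x-h)\}$, and $f_{c_0}(x+u_0)\le\frac14f_{c_1}(x+u_0)$ on each branch. Hence $v(P,r)=f_P(\iota(r))$ satisfies (4.1).

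Conversely, let $v$ be as in (b). We construct an admissible family, taking each sink function constant and equal to its value.

For a nonterminal label $P$, consider the set on which every triple has equal entries. It is defined by integer linear equations and contains no line. Property 3.2 gives a grid convex $f_P$ with $f_P(\iota(r))=v(P,r)$, where the other points of the set receive the value zero.

For $i=\lambda,\dots,1$, let $S_i$ be the set of $x\in\Omega$ such that $x-u_i$ has equal entries within every triple, once the coordinate in which $u_i$ and $u_{i-1}$ differ is ignored. This set is also defined by integer linear equations. The lines it contains all have that one direction, because two tied coordinates remain in the $j$th triple. Distinct $r$ give distinct lines through $\iota(r)+u_i$. For $r\in E$, prescribe on this line the affine function that equals

$$\tfrac14f_{c_{i+1}}(\iota(r)+u_i)\ \text{ at }\ \iota(r)+u_i,\qquad 0\ \text{ at }\ \iota(r)+2u_{i-1}-u_i .$$

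Prescribe zero on the other lines of $S_i$, and obtain $f_{c_i}$ from Property 3.2.

Define $f_{c_0}$ in the same way on the lines through $\iota(r)$ in direction $h$. Its values at $\iota(r)\pm h$ are one quarter of those of $f_{c_1}$ on the respective branches. Then (A.1) holds with equality on every edge except $(P,c_0)$, where it is exactly (4.1). All the functions are bounded by a number $H\le(kq)^{O(1)}\max|v|$.

**Step 2: a single function.** Let $\rho=\lceil\log_2k\rceil$, fix a surjection $\sigma\mapsto j(\sigma)$ from $\{-1,1\}^\rho$ to $\{1,\dots,k\}$, and put

$$\Gamma=\{-1,0,1,2\}^N\times\{-1,0,1\}^\rho\times\Omega ,$$

with points $(y,z,x)$. Let $e_c$ be the unit vector of node $c$, and $\xi(P,r)=(e_P,0,\iota(r))$.

The test set of an edge is a product $T_1\times\dots\times T_k$. Each $T_j$ has at most $q$ points and lies on an integer translate of the diagonal of $\mathbb Z^3$. For each edge $(c,c')$ take the null boxes

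$$\{2e_c+e_{c'}\}\times\{0\}\times\Omega\qquad\text{and}\qquad\{e_c-e_{c'}\}\times\{\sigma\}\times\{x:x^{j(\sigma)}=a\},$$

for all $\sigma\in\{-1,1\}^\rho$ and $a\in T_{j(\sigma)}$. For each sink $c$ take the box $\{e_c\}\times\{0\}\times\Omega$. It is null if $c=O$, and is $B_P$ if $c=P$.

To prove (a), put $f_c=F(e_c,0,\cdot)$ and let $x$ be in the test set of $(c,c')$. Averaging over $\sigma$ gives $F(e_c-e_{c'},0,x)\le0$. Convexity in $y_c$ gives $F(e_c+e_{c'},0,x)\le\frac12f_{c'}(x)$. Convexity in $y_{c'}$ now gives (A.1), and Step 1 applies.

To prove (b), take the admissible family from Step 1. Let $\Lambda\subset\{-1,0,1,2\}^N$ be the common zero set of the multiaffine polynomials

$$y_ay_by_c\ \ (a,b,c\text{ distinct}),\qquad y_ay_b\ \ (a\ne b\text{ not adjacent}),\qquad1-\sum_ay_a+\sum_{a<b}y_ay_b .$$

On points supported in $\{a,b\}$, the last polynomial equals $(1-y_a)(1-y_b)$. Thus $\Lambda$ consists of the points $e_c$ and, for each edge $(c,c')$, the two lines $\{e_c+te_{c'}\}$ and $\{te_c+e_{c'}\}$. It contains no other line, as one sees from the point of a line at which the free coordinate is $-1$.

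Fix an edge. Apply Property 3.2 with $M=1$ to the translated diagonal containing $T_j$, taking $g=0$ on $T_j$ and $g=1$ elsewhere on it. This gives a grid convex $\tau_j$ that vanishes on $T_j$ and is at least $1$ elsewhere. Assign functions of $(z,x)$ to the points of $\Lambda$ as follows:

$$\begin{aligned}
g(e_c)&=f_c(x),\\
g(e_c+e_{c'})&=\tfrac12f_{c'}(x)+3H\|z\|^2,\\
g(2e_c+e_{c'})&=6H\|z\|^2,\\
g(e_c-e_{c'})&=3H\sum_\sigma\tau_{j(\sigma)}(x^{j(\sigma)})\prod_{l=1}^\rho(1+\sigma_lz_l),\\
g(e_c+2e_{c'})=g(-e_c+e_{c'})&=(6\rho+2)H .
\end{aligned}$$

Each of these is grid convex in $(z,x)$. For fixed $(z,x)$, convexity along the two lines amounts to four inequalities. The two that involve $(6\rho+2)H$ follow from $|f_c|,|f_{c'}|\le H$ and $\|z\|^2\le\rho$. The one for $e_{c'}$, $e_c+e_{c'}$ and $2e_c+e_{c'}$ is an equality. The last is

$$2f_c(x)-\tfrac12f_{c'}(x)\le g(e_c-e_{c'})+3H\|z\|^2 .$$

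If $z=0$ and $x$ is in the test set, this is (A.1). Otherwise the right side is at least $3H$, and the left side is at most $\frac52H$.

Let $\psi_\Lambda$ be the sum of squares of the polynomials defining $\Lambda$. By Property 3.2, $F=g1_\Lambda+(\max|g|)\psi_\Lambda(y)$ is grid convex in $y$, where the maximum is over all arguments. It is also grid convex in $(z,x)$ for each $y$. It has the required values on all boxes, and $\max|F|\le(kqs)^{O(1)}H$. $\square$

### A.5 Proof of Theorem 4.1

An instruction whose two successors coincide will be called *plain*.

**From programs to data.** Consider a program whose only terminal label is $\top$, with $\beta_\top=0$. Suppose every chain of successors has length at most $D$. Call a configuration *true* if its label is $\top$, or if some applicable instruction has two true successors. Otherwise call it *false*.

By induction, every solution of (4.1) with $v(\top,\cdot)\le0$ is nonpositive at true configurations. In the other direction, define

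$$v=0\ \text{ at true configurations},\qquad v=2^{-14\chi}\ \text{ at false ones},\tag{A.2}$$

where $\chi\le D$ is the length of the longest chain from the configuration. This satisfies (4.1), because every instruction that applies to a false configuration has a false successor with smaller $\chi$.

Fix a starting configuration, with image $\xi_0$ under $\xi$. Let $n_0\ge8^k$ be the number of corners of the boxes in Lemma 4.1, so that $n_0=O(skq8^k)$. Observe the response $0$ at every corner $n_1\ge n_0$ times, and the response $1$ once at $\xi_0$. Then $n=n_0n_1+1$. We take $n_1=n_0$ except in part (c).

If the start is false, Lemma 4.1(b) applied to (A.2), followed by division by $v(\text{start})$, gives a perfect fit. This fit is bounded by $(kqs)^C2^{14D}$.

If the start is true, let $f\in\mathcal F$ and let $\mu$ be its maximum over the corners. Then $f\le\mu$ on all the boxes. Lemma 4.1(a), applied to $f-\mu$, gives $f(\xi_0)\le\mu$. Therefore

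$$\mathrm{RSS}\ge\min_{\theta\le\mu}\{(1-\theta)^2+n_1\mu^2\}=\frac{n_1}{n_1+1}.$$

Since $\sum_i(Y_i-\bar Y)^2<1$, it follows that $R^2\le1/(n_1+1)\le n^{-1/2}$. In each use below $q\le n$, so the coordinates have $O(\log n)$ bits.

**From machines to programs.** Fix a one-tape machine that never moves left of cell $0$, and that accepts by remaining in a fixed state on a fixed symbol in that cell. Let $w$ be an input on which it halts in fewer than $W=q^k$ steps, where $|w|\le W$. Let $a(t,p)$ record the symbol in cell $p$ at time $t$, together with the state if the head is there. For a fixed local rule $\Phi$,

$$a(t,p)=\Phi\{a(t-1,p-1),a(t-1,p),a(t-1,p+1)\},\qquad1\le t<W .$$

Here $p$ may be read modulo $W$, because the head crosses neither end.

Store the digits of $t$ and $p$ in $2k$ counters. Adding $\pm1$ to either number takes $O(k)$ plain instructions. At each digit, either shift it by $\pm1$ and finish, or, if that would leave the range, shift it by $\mp(q-1)$ and pass to the next digit. A carry out of $p$ is discarded. A borrow out of $t$ leads to a label with no instruction.

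For each possible record $\sigma$, introduce a label $[\sigma]$ with two kinds of alternatives.

1. Go to $\top$ if $t=0$ and $a(0,p)=\sigma$. This condition is a union of at most $\lceil|w|/q\rceil+k$ product sets: one for each block of $q$ cells that meets the input, and at most $k$ for the remaining blank interval.
2. For each triple with $\Phi(\sigma_{-1},\sigma_0,\sigma_1)=\sigma$, subtract $1$ from $t$ and split into three branches, using two instructions with zero shifts. On branch $i\in\{-1,0,1\}$, add $i$ to $p$ and go to $[\sigma_i]$.

By induction on $t$, the configuration $([\sigma],t,p)$ is true exactly when $a(t,p)=\sigma$. Start with the accepting record at $(t,p)=(W-1,0)$. The start is then true exactly when $w$ is accepted. With constants depending only on the machine,

$$s=O(k+|w|/q),\qquad D=O(kq^k).\tag{A.3}$$

We use two standard facts (Hartmanis and Stearns 1965; Arora and Barak 2009, Chapters 1 and 3). For time-constructible $T(\ell)\ge\ell$, some language is decidable in time $O(T^3)$ but not in time $O(T)$. There is also a one-tape universal machine that simulates $T\ge\ell$ steps of any fixed machine in $O(T^e)$ steps, where $e$ is an absolute integer.

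**Part (a).** Use the universal machine with $q=|w|$ and $k=3ea+1$, for a fixed integer $a$. By (A.3), the dimension is at most $C_1a$, while $n=O(|w|^2)$ and the construction takes time $O(|w|^{C_2})$. Here $C_1$ and $C_2$ are absolute. For long inputs, this reduces every language decidable in time $O(\ell^{3a})$ to our problem.

Given a large $d$, take $a=\lfloor d/C_1\rfloor\ge C_2$, and pad the design to dimension $d$ with constant predictors. For small $c$ we have $2cd\le a$. An $O(n^{cd})$ algorithm would then decide all these languages in time $O(\ell^a)$, a contradiction.

**Part (b).** A language in $\mathrm{DTIME}(\ell^{O(\log\ell)})$ is decided by a one-tape machine in fewer than $q^k$ steps, with $q=\max(2,|w|)$ and $k=O(\log q)$. The construction then takes polynomial time, and $d=O(k)=O(\log n)$. The class is closed under complements, so deciding $\mathrm{RSS}=0$ is hard for it. Membership follows from Theorem 3.1.

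For the time bound, apply the hierarchy theorem with $T=2^{\lceil\log_2\ell\rceil^2}$. Since $n\le\ell^{O(1)}$, we have $n^{c\log n}=O(T)$ for small $c$.

**Part (c).** Given a 3-CNF formula in $N\ge2$ variables, put $k=\lceil\sqrt N\rceil$ and $q=2^k$. The bits of the $k$ counters represent an assignment. Start with all counters at zero. At stage $j$, offer $q$ plain instructions that move counter $j$ from zero to any value. Then use a balanced binary tree of instructions with zero shifts to branch over the clauses. At a clause, offer one instruction for each literal, leading to $\top$ if that literal holds.

The start is true exactly when the formula is satisfiable. Here $s=2^{O(k)}$ and $D=O(k)$, so both $n_0$ and the bound on the perfect fit are $2^{O(k)}$. Choose $n_1=2^{O(k)}$ larger than both. The perfect fit is then bounded by $n$, and $n^{c\log n}=2^{O(cN)}$. For small $c$ this contradicts the hypothesis. $\square$

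### A.6 Proof of Theorem 4.2

Use $k$ counters in base $2^k$, whose bits are $x_1,\dots,x_N$ with $N=k^2$. Begin with the $k$ stages of the preceding part (c). Then use a binary tree to branch to a terminal label $\top_0$ and to labels $(a,b)$ for $1\le a\le b\le N$. From $(a,b)$, plain instructions lead to a terminal label $\top_{ab}$ if $x_a=x_b=1$, and to $\top$ if $x_a=0$ or if $x_b=0$.

Let the design consist of $\xi_0$ and all corners, so that $8^k\le n\le2^{O(k)}$. Intersect $\mathcal K$ with the subspace on which the values equal $\beta_0$ at the corners for $\top_0$, equal $\beta_{ab}$ at the corners for $\top_{ab}$, and vanish elsewhere. We claim that the result is

$$\Big\{\beta:\ w_0\beta_0+\sum_{a\le b}w_{ab}\beta_{ab}x_ax_b\ge0\ \text{ for all }x\in\{0,1\}^N\Big\},\tag{A.4}$$

where $w_0,w_{ab}>0$ are the accumulated weights from the root of the tree to the terminal labels. They do not depend on $x$.

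Necessity follows from Lemma 4.1(a), by chaining (4.1) along the choices that produce $x$. For sufficiency, take $v=0$ during the first $k$ stages and define $v$ by equality in (4.1) on the tree. Its value at the root is the sum in (A.4), so Lemma 4.1(b) applies.

A description of $\mathcal K$ with $J$ inequalities therefore gives one of (A.4). After absorbing the weights, write it as

$$\{\beta:\ A\beta+A'\zeta\ge0,\ B\beta+B'\zeta=0\ \text{ for some }\zeta\}.$$

By Farkas' lemma, its dual cone is

$$\{A^{\mathsf T}\lambda+B^{\mathsf T}\mu:\ \lambda\ge0,\ A'^{\mathsf T}\lambda+B'^{\mathsf T}\mu=0\},$$

which again uses $J$ inequalities. This dual cone is generated by the vectors $(1,(x_ax_b)_{a\le b})$. Fixing its first coordinate at $1$ gives the correlation polytope.

Every description of that polytope as a projection of a polyhedron needs at least $1.5^N$ inequalities (Kaibel and Weltge 2015, sharpening Fiorini et al. 2015). Hence $J\ge1.5^{k^2}\ge n^{c\log n}$. $\square$

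### A.7 Proof of Lemma 4.2

Write $B_i=\prod_jB_{ij}$, and define the nondecreasing convex functions

$$u_{ij}(t)=\beta_i/p+2H\{t+\operatorname{dist}(t,B_{ij})\}.$$

Put $\varepsilon=1/(4p)$, $\nu=1-\varepsilon$ and $w_j=\varepsilon\nu^{j-1}$. Let $U$ be the maximum of $H+12pH$ and all $|u_{ij}(t)|/w_j$. Set

$$Z=8pU,\qquad c_{ij}(t)=-Z+2jU+u_{ij}(t)/w_j,\qquad Z_0=\sum_jw_j(Z-2jU).$$

All values of $c_{ij}$ lie in $[-Z,-Z/2]$, and none exceeds any value of $c_{i,j+1}$. Also $0\le Z_0\le Z/4$.

Add predictors $z_{ij}\in\{0,\nu,1\}$, in $K$ blocks $z_i$ of length $p$. The data are as follows.

1. For each $i$, $j$ and level $t$ of $x_j$, there is an observation with response $c_{ij}(t)$. It has $x_j=t$, all other $x$-coordinates maximal, $z_{ij}=0$, the rest of block $i$ equal to $1$, and all other blocks equal to $\nu$.
2. The response is $0$ at the point where all coordinates are maximal.
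3. The response is $\eta+2H\sum_j\xi_{0j}-Z_0$ at $x=\xi_0$, $z\equiv\nu$.

For $z_i\in\{0,1\}^p$, let $V_i(x,z_i)=c_{ij}(x_j)$, where $j$ is the position of the first zero of $z_i$. If there is no zero, let $V_i=0$. Extend $V_i$ multiaffinely in $z_i$. By the ordering of the $c_{ij}$, it is nondecreasing in all arguments, and it is grid convex in $x$. It satisfies

$$V_i(x,\nu,\dots,\nu)=\sum_ju_{ij}(x_j)-Z_0 .\tag{A.5}$$

For $z_i\in\{0,\nu,1\}^p$, we have $V_i\in[-Z,-Z/2]$ if $z_i$ contains a zero. Otherwise $V_i\in[-Z/4,0]$, because $p\varepsilon=\frac14$.

**Part (b).** Let $f$ fit within $\Delta$. By monotonicity, $f-\Delta\le V_i$ whenever block $i$ is binary and the other blocks equal $\nu$. By convexity in block $i$, the same holds at $z\equiv\nu$. In view of (A.5), the function

$$F(x)=f(x,\nu,\dots,\nu)-\Delta+Z_0-2H\sum_jx_j$$

has the stated properties.

**Part (a).** Put $V_0(x)=F(x)+2H\sum_jx_j-Z_0$. It is nondecreasing and grid convex, and $V_0\ge-U-Z/4\ge-Z/2$. It is also at most (A.5) for every $i$. On $B_i$ this is the assumption on $F$, and off $B_i$ it follows from $F\le H\le\beta_i+2H$.

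Call a block *high* if it contains a $1$, and *low* if it contains a $0$. Define

$$f(x,z)=\begin{cases}
0&\text{if at least two blocks are high},\\
V_i(x,z_i)&\text{if } i\text{ is the only high block},\\
-Z&\text{if no block is high and at least two are low},\\
V_i(x,z_i)&\text{if no block is high and } i\text{ is the only low block},\\
V_0(x)&\text{if }z\equiv\nu .
\end{cases}$$

This function fits the data exactly, and it is nondecreasing and grid convex in $x$.

Let $f_0,f_\nu,f_1$ be its values along a coordinate of block $l$. It suffices to show that $f_0\le f_\nu\le\varepsilon f_0+\nu f_1$. We go through the five cases for the middle point.

1. All three values are $0$.
2. If $l=i$, all three are values of $V_i$, which is affine and nondecreasing along the line. Otherwise $f_0=f_\nu\le0=f_1$.
3. Here $f_0=f_\nu=-Z\le f_1$.
4. If $l=i$, all three are again values of $V_i$. Otherwise $f_0=-Z\le f_\nu\le-Z/2$ and $f_1\ge-Z/4$, so $\varepsilon f_0+\nu f_1\ge-Z/2$.
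5. Here $f_0\le-Z/2\le V_0(x)\le V_l(x,\nu,\dots,\nu)=\varepsilon f_0+\nu f_1$.

Interpolation by (2.2) completes the proof. $\square$

### A.8 Proof of Theorem 4.3

The map $f\mapsto-f(1-\cdot)$ exchanges nondecreasing convex and nondecreasing concave functions, so we work with the former.

(a) Membership in EXP follows from Theorem 3.1(a). For hardness, take a language in EXP and the machine program of Section A.5, with $q=2$ and $k$ polynomial in $|w|$. By (A.3), the number of instructions is polynomial.

The value (A.2) at the start may be too small to write in polynomially many bits. We therefore let the program generate a smaller number to compare it with. Add a binary clock with $k'=O(k)$ new counters, where $2^{k'}\ge14D+14$. Through plain instructions, the clock repeatedly adds $1$. On overflow it goes to a new terminal label with value $-1$. Add a new starting label with one instruction, which applies only at the initial counter values. Its successors are the old start and the clock at zero. Let $\xi_0$ be the image of the new start.

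Suppose $w$ is accepted, and let $F$ be as in Lemma 4.1(a). Then $v=F\circ\xi$ is nonpositive at the old start and strictly negative at the clock. Hence $F(\xi_0)<0$.

Suppose $w$ is rejected. Use (A.2) on the old labels. On the clock put $v=-2^{-\tau}$, where $\tau$ is the number of instructions remaining. This satisfies (4.1), because $\alpha'+\alpha''\le\frac12$. Put $v=0$ at the new label. Its instruction also satisfies (4.1), since initially $\tau\ge2^{k'}$ and so

$$\alpha'2^{-14D}\ge2^{-14D-14}\ge\alpha''2^{-\tau}.$$

Lemma 4.1(b) now gives an $F$ with $F(\xi_0)=0$ and $|F|\le H$, for an explicit polynomially large $H$.

Apply Lemma 4.2 with $\eta=0$. The resulting data can be fitted exactly if and only if $w$ is rejected. This proves EXP-completeness. The time bound follows from the hierarchy theorem with $T=2^\ell$, since the reduction is polynomial.

(b) Deciding the truth of a quantified 3-CNF formula is PSPACE-complete (Arora and Barak 2009, Chapter 4). Use one binary counter per variable, initially zero. For an existential variable, offer two plain instructions with shifts $0$ and $1$. For a universal variable, use one instruction with $\delta'=0$ and $\delta''=1$. Check the clauses as in Section A.5. The start is true exactly when the formula is, and $D$ is polynomial.

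Apply Lemmas 4.1 and 4.2 with $\eta=2^{-14D}$. If the formula is false, scaling (A.2) down to equal $\eta$ at the start gives an exact fit. If it is true, Lemma 4.1(a) gives $F(\xi_0)\le0$, so by Lemma 4.2(b) every fit has a residual of size at least $\eta/2$. Multiplying the responses by $2/\eta$ gives $\mathrm{RSS}=0$ in the first case and $\mathrm{RSS}\ge1$ in the second. $\square$
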